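# When is a junction condition needed? Singular perturbation of two-phase control problems with a rough interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a control system with a slow variable and a controllable fast variable, whose dynamics are Lipschitz in each of two regions of the fast space. Across a smooth interface, the Hamilton-Jacobi-Bellman equation may have several solutions in the sense of Ishii, and a junction condition is needed to select one. We show that roughness can remove this need. If the interface is purely 1-unrectifiable, or more generally satisfies an interlacing condition, Ishii sub- and supersolutions obey a comparison principle for all such data. In the periodic case the cell problem then has a unique constant, which is stable under vanishing viscosity and under approximation of the interface. In the plane we give an obstruction to uniqueness and settle two classes of periodic partitions. For an array of disjoint quasidisks, uniqueness holds for all data exactly when the harmonic measures of the two sides are mutually singular. For interfaces that are locally graphs of continuous functions, it holds exactly when these functions are approximately differentiable almost nowhere and almost all their level sets have no isolated point.

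**Key words.** singular perturbations, optimal control, discontinuous Hamiltonians, Ishii solutions, multi-domains, unrectifiable sets

**AMS subject classifications.** 49L25, 35F21, 93C73, 28A75

## 1 Introduction

Let two disjoint open sets $\Omega_1,\Omega_2\subset\mathbb R^n$ be separated by an interface $\Gamma$, and consider the system

$$\dot X=f_i(X,Y,\alpha),\qquad \varepsilon\dot Y=g_i(X,Y,\alpha)\qquad\text{when }Y\in\Omega_i .$$

Forcadel and Rao [17] identified the limit as $\varepsilon\to0$ of the associated Mayer problem when $\Omega_1,\Omega_2$ are the two colours of a planar chessboard and $f_1=f_2$. Both their Hamilton-Jacobi-Bellman (HJB) equation and their cell problem carry a junction condition on $\Gamma$, the essential Hamiltonian of [8, 23]. It is built from the tangent cones of the cells, and [17, Remark 1.1] asks that these cells be proximally smooth and wedged.

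This paper asks for which interfaces such a condition is needed at all. Ishii's definition of viscosity solution [19] makes sense for every $\Gamma$ and is stable under approximation. Is there a geometry for which it also gives uniqueness, whatever the controllable dynamics?

For smooth interfaces the answer is no. Barles, Briani and Chasseigne [3, 4] described the minimal and maximal Ishii solutions, which may differ. The difference comes from *singular* trajectories, which stay on $\Gamma$ by mixing two velocities that both point away from it. The two solutions can produce different effective Hamiltonians [6], and across a hyperplane vanishing viscosity selects the maximal one [5]. Uniqueness is usually recovered by adding conditions on the manifolds that make up $\Gamma$; see [10, 18, 23] and the monograph [7]. An interface with small periodic oscillations also leads to a junction condition in the limit [1].

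The uniqueness results we know for Ishii's definition itself restrict the Hamiltonians. Examples are eikonal-type equations under a cone condition [14, 24] and the criteria in [7]. Other approaches change the definition, either by disregarding null sets [12] or by dropping the semicontinuous envelopes [22]. To our knowledge, no interface was known across which Ishii's definition gives uniqueness for all controllable dynamics.

The vertices of the chessboard suggest that there are some. Two collinear edges meeting at a vertex carry the colours in opposite order. Two opposite velocities that pull away from one of these edges therefore push toward the other, so an unstable rest point at the vertex has stable copies arbitrarily nearby. On a sufficiently rough interface this happens at every point. Moreover, motion along such an interface is either impossible or can be copied in the same way.

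### 1.1 Setting of the problem

Let $n\ge2$ and $d\ge1$. A *partition* is a pair of disjoint nonempty open sets with

$$\Gamma:=\mathbb R^n\setminus(\Omega_1\cup\Omega_2)=\partial\Omega_1=\partial\Omega_2 .$$

We put $I(y)=\{i: y\in\overline\Omega_i\}$. The *data* are a compact metric space $A$ and continuous maps $f_i,g_i$ on $\mathbb R^d\times\mathbb R^n\times A$, with values in $\mathbb R^d$ and $\mathbb R^n$. Throughout the paper they satisfy:

**(H1)** $f_i$ and $g_i$ are bounded by $M$ and $L$-Lipschitz in $(x,y)$, uniformly in $a$.

**(H2)** There is $r_0>0$ such that $\overline B(0,r_0)\subset g_i(x,y,A)$ for all $x,y,i$.

Since $f_1$ may differ from $f_2$, a running cost that jumps across $\Gamma$ can be included as a slow variable. *Periodic* means $2\mathbb Z^n$-periodic in $y$. Set

$$\Phi_i(x,y)=\operatorname{co}\{(f_i,g_i)(x,y,a):a\in A\},\qquad \Phi(x,y)=\operatorname{co}\bigcup_{i\in I(y)}\Phi_i(x,y).$$

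The map $\Phi$ is upper semicontinuous, with compact convex values. A *trajectory* is a solution of $(\dot X,\varepsilon\dot Y)\in\Phi(X,Y)$. For $T>0$ and $\varphi$ bounded and Lipschitz, let

$$v^\varepsilon(t,x,y)=\inf\{\varphi(X(T),Y(T)):\ (X,Y)\text{ a trajectory},\ (X,Y)(t)=(x,y)\}.$$

The Hamiltonians are

$$H_i(x,y,P,q)=\max_{a\in A}\{-f_i\cdot P-g_i\cdot q\},\qquad H_*=\min_{i\in I(y)}H_i,\qquad H^*=\max_{i\in I(y)}H_i .$$

With $H=H_i$ on $\Omega_i$, we study the equation

$$-\partial_tu+H\big(x,y,D_xu,\tfrac1\varepsilon D_yu\big)=0\quad\text{in }(0,T)\times\mathbb R^d\times\mathbb R^n\tag{1.1}$$

and, for fixed $(x,P)$, the cell problem

$$H(x,y,P,Dw(y))=\lambda\quad\text{in }\mathbb R^n.\tag{1.2}$$

**Definition 1.1** (Ishii solutions). *A subsolution is an upper semicontinuous viscosity subsolution of the equation with $H_*$ in place of $H$. A supersolution is a lower semicontinuous viscosity supersolution of the equation with $H^*$ in place of $H$. A solution is a continuous function that is both. Test functions are $C^1$, and nothing else is imposed on $\Gamma$.*

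Our geometric hypothesis uses the following notion.

**Definition 1.2** (Interlacing). *The interface is interlaced at $y\in\Gamma$ along $\tau\in\mathbb R^n$ if, for every $b\in\mathbb R^n\setminus\{0\}$ and every $\eta>0$, there are $r\in[-\eta,\eta]\setminus\{0\}$, $\sigma>0$ and $y_1,y_2\in\mathbb R^n$ such that*

$$|y_i-y|\le\eta|r|,\qquad [y_i,y_i+r\tau]\subset\Omega_i\quad(i=1,2),\qquad |y_2-y_1-\sigma b|\le\eta\sigma .\tag{1.3}$$

In words, near $y$ there are two close segments parallel to $\tau$, one in each phase, placed in any prescribed order. The hypothesis is:

**(R)** For every Lipschitz curve $\gamma$, the interface is interlaced at $\gamma(t)$ along $\dot\gamma(t)$ for almost every $t$ such that $\gamma(t)\in\Gamma$ and $\dot\gamma(t)\ne0$.

A set is *purely 1-unrectifiable* if it meets every Lipschitz curve in a set of zero length. If $\Gamma$ has this property, the area formula gives $\dot\gamma=0$ a.e. on $\gamma^{-1}(\Gamma)$. Hence **every purely 1-unrectifiable interface satisfies (R)**.

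In the plane we also consider an opposite condition. Call $y$ a *crossing point in the direction $e$* if $y+\sigma e\in\Omega_1$ and $y-\sigma e\in\Omega_2$ for all small $\sigma>0$.

**(C)** There are orthonormal coordinates $(s,z)$ and a Lipschitz function $\rho$ such that $(s,\rho(s))$ is a crossing point in the direction $(0,1)$ for all $s$ in a set of positive measure.

The chessboard satisfies (C), as does any interface that is a Lipschitz graph near one of its points.

### 1.2 Main results

**Theorem 1.3** (Comparison principle). *Assume (H1), (H2) and (R). Let $u$ and $U$ be bounded functions on $(0,T]\times\mathbb R^d\times\mathbb R^n$, respectively upper and lower semicontinuous. If $u$ is a subsolution of (1.1), $U$ is a supersolution, and $u\le U$ at $t=T$, then $u\le U$. Moreover, $v^\varepsilon$ is the unique bounded solution of (1.1) that is continuous up to $t=T$ with terminal value $\varphi$.*

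For fixed $x$, a *frozen trajectory* is a solution of $(\dot X,\dot Y)\in\Phi(x,Y)$ with $X(0)=0$. In the periodic case we define, as in [17, (4.1)],

$$\overline H(x,P)=\lim_{t\to\infty}\ \sup\Big\{-\frac{P\cdot X(t)}t:\ (X,Y)\text{ frozen},\ Y(0)=y\Big\}.\tag{1.4}$$

By Lemma 4.1, the limit exists and does not depend on $y$.

**Theorem 1.4** (Effective Hamiltonian). *Assume (H1), (H2) and (R), and let the partition and the data be periodic.*

*(i) The cell problem (1.2) has a periodic solution if and only if $\lambda=\overline H(x,P)$.*

*(ii) Let $\nu_k\ge0$ tend to $0$. Let $\chi_k:\mathbb R^n\to[0,1]$ be periodic functions tending to $1$ in $\Omega_1$ and to $0$ in $\Omega_2$, locally uniformly. Suppose that $w_k$ is a continuous periodic viscosity solution, in the sense of semicontinuous envelopes, of*

$$-\nu_k\Delta w_k+\chi_kH_1(x,y,P,Dw_k)+(1-\chi_k)H_2(x,y,P,Dw_k)=\lambda_k .$$

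*Then $\lambda_k\to\overline H(x,P)$.*

*(iii) If $\varphi$ is periodic, then $v^\varepsilon$ converges, locally uniformly in $(0,T)\times\mathbb R^d\times\mathbb R^n$, to the bounded viscosity solution of*

$$-\partial_tv+\overline H(x,D_xv)=0,\qquad v(T,x)=\min_y\varphi(x,y).\tag{1.5}$$

In (ii), $\chi_k$ may be the indicator function of a polygonal approximation of $\Omega_1$. Each approximate cell problem may then have several constants, but they all have the same limit.

**Theorem 1.5** (Non-uniqueness). *Let $n=2$, and let the partition be periodic and satisfy (C). There are periodic data satisfying (H1) and (H2), with $d=1$, with $f_1=f_2$ independent of $x$, and with $g_1,g_2$ depending only on the control, such that:*

*(i) for $P=1$, (1.2) has periodic Lipschitz solutions for two different values of $\lambda$;*

*(ii) for every small $\varepsilon$, (1.1) has two different bounded Lipschitz solutions with the same terminal value.*

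Thus (R) gives uniqueness for all data, while (C) gives non-uniqueness for some data. For two large classes there is no third possibility. A Jordan curve $J$ is a *quasicircle* if, for some $C_0$, any two points $y,y'\in J$ are joined by a subarc of diameter at most $C_0|y-y'|$.

**Theorem 1.6** (Characterization). *Let $n=2$ and let the partition be periodic. In each of the following cases, exactly one of (R) and (C) holds.*

*(a) $\Omega_1$ is the union of the periodic translates of the interior of a quasicircle $J$, and these translates have disjoint closures. Then (R) is equivalent to each of the following properties:*

- *$J$ is purely 1-unrectifiable;*
- *the set of points where $J$ has a tangent has zero length;*
- *the harmonic measures of the interior and the exterior of $J$ are mutually singular.*

*(b) $\Gamma$ is covered by open rectangles in each of which, in suitable orthonormal coordinates, $\Omega_1=\{z>h(s)\}$ and $\Omega_2=\{z<h(s)\}$, where $h$ is continuous and its graph lies in the rectangle. Then (R) holds if and only if each of these functions satisfies:*

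- ***(G1)*** *$h$ agrees with no Lipschitz function on a set of positive measure (equivalently, $h$ is approximately differentiable almost nowhere);*
- ***(G2)*** *for almost every $z$, the level set $h^{-1}(z)$ has no isolated point.*

**Example 1.** The von Koch snowflake is a quasicircle without tangents. An array of snowflakes therefore needs no junction condition, whereas an array of disks does.

**Example 2.** Let $h$ be continuous and 2-periodic, and colour alternately the strips between the graphs of $h+k$, $k\in\mathbb Z$.

If $h$ is a periodized Brownian bridge, then (R) holds almost surely. Indeed, Brownian motion is a.s. not approximately differentiable at a given time, by scaling, and a given level set a.s. has no isolated point [21]. Fubini's theorem gives (G1) and (G2), and they pass to the bridge by local absolute continuity.

If $h$ is the Takagi function, almost every level set is finite in each period [11], so (C) holds. Nowhere differentiability is therefore not enough.

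We do not claim that (R) and (C) exhaust all planar partitions.

Section 2 collects the facts that hold for every partition. Theorem 1.3 is proved in Section 3 and Theorem 1.4 in Section 4. Sections 5 and 6 contain the proofs of Theorems 1.5 and 1.6.

## 2 Preliminary results

Assumptions (H1) and (H2) give

$$\begin{gathered}H_i(x,y,P,q)\ge r_0|q|-M|P|,\qquad |H_i(x,y,P,0)|\le M|P|,\\ |H_i(x,y,P,q)-H_i(x',y,P',q)|\le L|x-x'|(|P|+|q|)+M|P-P'|.\end{gathered}\tag{2.1}$$

The fast variable can be driven along any segment at any constant speed up to $r_0/\varepsilon$. Indeed, for such a path $Y$, the inclusion $\dot X\in\{p:(p,\varepsilon\dot Y)\in\Phi(X,Y)\}$ has an upper semicontinuous right-hand side with nonempty compact convex values.

We write $\zeta=(t,x,y)$, and $D^+$, $D^-$ for super- and subdifferentials. These are empty where the function is infinite. We use the following standard facts, from [2, 13] for the first two and from [16, §§3.1–3.2] for the third.

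**(F1)** An upper semicontinuous function on an open convex set, not identically $-\infty$, whose superdifferentials are bounded by $\Lambda$, is $\Lambda$-Lipschitz.

**(F2)** A continuous function on an interval whose superdifferentials are nonnegative is nondecreasing.

**(F3)** A Lipschitz map on an interval agrees with a $C^1$ map outside a set of arbitrarily small measure. A real Lipschitz function has zero derivative a.e. on the preimage of a null set. The set where a function is differentiable is a countable union of sets on which it is Lipschitz.

**Lemma 2.1** (Super-optimality). *Let $U$, with values in $(-\infty,+\infty]$, be a supersolution of (1.1) in an open set $O$. From every $\zeta_0\in O$ there is a trajectory along which $U\le U(\zeta_0)$ until it leaves $O$.*

*Proof.* Let $F=\{(1,p,b/\varepsilon):(p,b)\in\Phi\}$. The supersolution property says that $\min_{V\in F(\zeta)}\xi\cdot V\le0$ for all $\zeta\in O$ and $\xi\in D^-U(\zeta)$. For a lower semicontinuous $U$ and a bounded upper semicontinuous $F$ with nonempty compact convex values, this inequality implies the conclusion, by the weak decrease theorem [13, Theorem 4.6.1]. ∎

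**Lemma 2.2** (Dynamic programming). *Let $v$ be locally bounded. Suppose that, for $0<h<T-t$, the value $v(t,x,y)$ is the infimum of $v(t+h,X(t+h),Y(t+h))$ over the trajectories from $(t,x,y)$. Then the envelopes $v^*$ and $v_*$ are respectively a subsolution and a supersolution of (1.1).*

*Proof.* Let $\phi$ touch $v^*$ from above at $\zeta_0$, and suppose that $-\phi_t+H_*>0$ there. For each $i\in I(y_0)$, choose $a_i$ realizing the maximum in $H_i$. Near $(x_0,y_0)$, the multifunction $\operatorname{co}\{(f_i,g_i)(x,y,a_i):i\in I(y)\}$ is upper semicontinuous and contained in $\Phi$. Along its trajectories, $\phi$ decreases at a rate at least $c>0$. For a fixed small $h$ we get $v\le\phi-ch$ near $\zeta_0$, a contradiction.

Let $\phi$ touch $v_*$ from below at $\zeta_0$, and suppose that $-\phi_t+H^*<0$ there. Since $H^*$ is upper semicontinuous, $\phi$ increases at a rate at least $c>0$ along all nearby trajectories. Then $v\ge\phi+ch$ near $\zeta_0$, again a contradiction. ∎

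## 3 The comparison principle

We show that under (R) a subsolution is nondecreasing along every trajectory, including the singular ones. Replacing $g_i$ by $g_i/\varepsilon$, we take $\varepsilon=1$ in this section.

### 3.1 Sub-optimality

Condition (R) concerns moving curves only, but it also controls rest points.

**Lemma 3.1.** *Under (R), the interface is interlaced along $0$ at each of its points.*

*Proof.* Suppose this fails at $y_0$, for some $b\ne0$. Then there are an open ball $B$ centred at $y_0$ and an open circular cone $K$ around $b$ such that

$$y_2-y_1\notin K\qquad\text{for all }y_1\in\Omega_1\cap B,\ y_2\in\Omega_2\cap B .\tag{3.1}$$

As $B$ and $K$ are open, (3.1) also holds for $y_i\in\overline\Omega_i\cap B$. Hence, for every $y\in\Gamma\cap B$,

$$(y+K)\cap B\subset\Omega_1,\qquad (y-K)\cap B\subset\Omega_2 .$$

It follows that every line parallel to $b$ passing close to $y_0$ meets $\Gamma\cap B$, and that no two points of $\Gamma\cap B$ differ by an element of $K$. So $\Gamma$ is, near $y_0$, a Lipschitz graph over an open subset of $b^\perp$.

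Since $n\ge2$, the set $\Gamma\cap B$ contains a Lipschitz curve with a.e. nonzero derivative. By (3.1), the interface is not interlaced at any point of $B$, along any vector. This contradicts (R). ∎

The next lemma adapts an observation of [3, 4]: on a smooth interface, Ishii subsolutions take into account the mixtures of velocities that push toward it. Here the interface is replaced by a thin parallelogram, and only the phases along two of its edges matter.

**Lemma 3.2** (Parallelogram lemma). *Let $u$ be continuous on an open set $O\subset\mathbb R^N$. Let $\kappa\ge0$, $\theta\in[0,1]$, $\sigma>0$, let $\zeta_1,V,Z\in\mathbb R^N$, and let $\mathcal J$ be a compact interval. Put*

$$V_1=V+(1-\theta)Z,\qquad V_2=V-\theta Z,\qquad \Pi(r,\varsigma)=\zeta_1+rV+\varsigma Z,$$

*and assume that $\Pi(\mathcal J\times[0,\sigma])\subset O$. Suppose that every $\xi\in D^+u(\zeta)$, $\zeta\in O$, satisfies*

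*(a) $\max(\xi\cdot V_1,\xi\cdot V_2)\ge-\kappa$;*

*(b) $\xi\cdot V_1\ge-\kappa$ if $\zeta$ is in a neighbourhood of $\Pi(\mathcal J\times\{0\})$;*

*(c) $\xi\cdot V_2\ge-\kappa$ if $\zeta$ is in a neighbourhood of $\Pi(\mathcal J\times\{\sigma\})$.*

*Let $m(r)=\max_{0\le\varsigma\le\sigma}u(\Pi(r,\varsigma))$. Then $m(r)+\kappa r$ is nondecreasing on $\mathcal J$.*

*Proof.* Let $\psi\in C^1$, and let $m-\psi$ have a strict local maximum at an interior point $\bar r$. By (F2), it suffices to show that $\psi'(\bar r)\ge-\kappa$. Maximize

$$u(\zeta)-\psi(r)-\tfrac k2|\zeta-\Pi(r,\varsigma)|^2$$

over $\varsigma\in[0,\sigma]$, $r$ in a small closed interval around $\bar r$, and $\zeta$ in a compact neighbourhood of the parallelogram. As $k\to\infty$, the maximum points satisfy $r_k\to\bar r$ and $|\zeta_k-\Pi(r_k,\varsigma_k)|\to0$. For large $k$, therefore,

$$\xi:=k\big(\zeta_k-\Pi(r_k,\varsigma_k)\big)\in D^+u(\zeta_k),\qquad \psi'(r_k)=\xi\cdot V .$$

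The derivative of the maximized function with respect to $\varsigma$ is $\xi\cdot Z$. There are three cases.

*Case 1: $\xi\cdot Z=0$.* Then $\xi\cdot V=\xi\cdot V_1=\xi\cdot V_2$, and (a) applies.

*Case 2: $\xi\cdot Z<0$.* Then $\varsigma_k=0$ and $\xi\cdot V\ge\xi\cdot V_1$, and (b) applies.

*Case 3: $\xi\cdot Z>0$.* Then $\varsigma_k=\sigma$ and $\xi\cdot V\ge\xi\cdot V_2$, and (c) applies.

In each case $\psi'(r_k)\ge-\kappa$. Now let $k\to\infty$. ∎

**Proposition 3.3.** *Assume (R). A Lipschitz subsolution $u$ of (1.1) in an open set $O$ is nondecreasing along every trajectory $\zeta(s)=(s,X(s),Y(s))$ contained in $O$.*

*Proof.* Let $\Lambda$ be a Lipschitz constant of $u$, and put $F_i=\{1\}\times\Phi_i$. The subsolution property says that for each $\xi\in D^+u(\zeta)$ there is $i\in I(y)$ such that $\xi\cdot V\ge0$ for all $V\in F_i(\zeta)$.

By (R) and Lemma 3.1, almost every time $s$ has the following properties:

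- $\zeta$ and $u\circ\zeta$ are differentiable at $s$, and $V:=\dot\zeta(s)\in\{1\}\times\Phi(X(s),Y(s))$;
- if $Y(s)\in\Gamma$, the interface is interlaced at $Y(s)$ along $\tau:=\dot Y(s)$.

Fix such an $s$, and write $\zeta_0=\zeta(s)$ and $\omega=(u\circ\zeta)'(s)$. As $u$ is Lipschitz,

$$u(\zeta_0+rV)=u(\zeta_0)+\omega r+o(r).\tag{3.2}$$

We must prove that $\omega\ge0$. Let $\kappa>0$.

*Case 1: $Y(s)\in\Omega_i$.* Since $F_i$ is continuous and $|\xi|\le\Lambda$, all superdifferentials near $\zeta_0$ satisfy $\xi\cdot V\ge-\kappa$. Lemma 3.2 with $Z=0$ gives $\omega\ge-\kappa$.

*Case 2: $Y(s)\in\Gamma$.* Write $V=\theta V_1^0+(1-\theta)V_2^0$ with $V_i^0\in F_i(\zeta_0)$. In a small ball $O'$ around $\zeta_0$, every $\xi\in D^+u(\zeta)$ satisfies

$$\xi\cdot V_i^0\ge-\kappa\quad\text{for some }i\in I(y).\tag{3.3}$$

Write $V_1^0-V_2^0=(0,p,b^0)$, and choose $b\ne0$ with $|b-b^0|\le\kappa$. For $\eta<\min(\kappa,|b|/2)$, take $r,\sigma,y_1,y_2$ as in (1.3). Set

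$$\zeta_1=(s,X(s),y_1),\qquad Z=\Big(0,\,p,\,\frac{y_2-y_1}\sigma\Big),$$

and let $\mathcal J$ be the interval with endpoints $0$ and $r$.

We have $|Z-(V_1^0-V_2^0)|\le2\kappa$, so the vectors of Lemma 3.2 satisfy $|V_i-V_i^0|\le2\kappa$. Also $\sigma|b|/2\le|y_2-y_1|\le2\eta|r|$. Hence, with $C$ independent of $\eta$,

$$|\Pi(r',\varsigma)-\zeta_0-r'V|\le C\eta|r|\qquad\text{for }(r',\varsigma)\in\mathcal J\times[0,\sigma].\tag{3.4}$$

For small $\eta$, the parallelogram lies in $O'$. Its edges $\varsigma=0$ and $\varsigma=\sigma$ project onto the segments $[y_1,y_1+r\tau]\subset\Omega_1$ and $[y_2,y_2+r\tau]\subset\Omega_2$. Therefore (3.3) gives (a), (b) and (c), with $(1+2\Lambda)\kappa$ in place of $\kappa$. By Lemma 3.2, (3.2) and (3.4),

$$-(1+2\Lambda)\kappa\le\frac{m(r)-m(0)}r\le\omega+2\Lambda C\eta+o(1)\qquad\text{as }\eta\to0 .$$

Letting $\eta\to0$ gives $\omega\ge-(1+2\Lambda)\kappa$.

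In both cases $\kappa$ is arbitrary, so $\omega\ge0$. ∎

### 3.2 Proof of Theorem 1.3

**Step 1: Regularization.** Following [4], we take a sup-convolution in the variables that do not see the interface:

$$u^\delta(t,x,y)=\sup_{(t',x')}\Big\{u(t',x',y)-\frac{e^{-Kt}}{2\delta}\big(|t-t'|^2+|x-x'|^2\big)\Big\},\qquad K=2L\Big(1+\frac{1+M}{r_0}\Big).$$

As $u$ is bounded, only points with $\varrho:=|(t',x')-(t,x)|\le c\sqrt\delta$ matter, for some constant $c$. On the slab $c\sqrt\delta<t<T-c\sqrt\delta$, the function $u^\delta$ is upper semicontinuous and the supremum is attained with $0<t'<T$.

Let $(\alpha,P,q)\in D^+u^\delta(t,x,y)$, let $(t',x')$ be a maximum point, and put $\mu=e^{-Kt}/\delta$ and $\alpha'=\mu(t'-t)$. Then

$$P=\mu(x'-x),\qquad \alpha=\alpha'+\tfrac12K\mu\varrho^2,\qquad (\alpha',P,q)\in D^+u(t',x',y).$$

Thus $H_i(x',y,P,q)\le\alpha'$ for some $i\in I(y)$. By (2.1), $|q|\le(1+M)\mu\varrho/r_0$, and

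$$-\alpha+H_i(x,y,P,q)\le-\tfrac12K\mu\varrho^2+L\varrho(|P|+|q|)\le0 .$$

So $u^\delta$ is a subsolution on the slab. Its superdifferentials are bounded, so it is Lipschitz by (F1).

**Step 2: Comparison.** By Proposition 3.3, $u^\delta$ is nondecreasing along trajectories in the slab. Since $u^\delta\downarrow u$ as $\delta\to0$, the same is true of $u$ for $0<t<T$, and up to $t=T$ by upper semicontinuity.

Given $\zeta_0$, let $\zeta(\cdot)$ be the trajectory that Lemma 2.1 provides for $U$. Using the lower semicontinuity of $U$ at time $T$, we obtain

$$u(\zeta_0)\le u(\zeta(T))\le U(\zeta(T))\le U(\zeta_0).$$

**Step 3: The value function.** The function $v^\varepsilon$ satisfies the hypothesis of Lemma 2.2, and $|v^\varepsilon-\varphi|\le C(T-t)$. Step 2 gives $(v^\varepsilon)^*\le(v^\varepsilon)_*$. Hence $v^\varepsilon$ is a continuous solution, and it is unique by Step 2. ∎

## 4 The cell problem

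### 4.1 Existence of a corrector

For fixed $x$, the frozen data $f_i(x,\cdot,\cdot)$, $g_i(x,\cdot,\cdot)$ satisfy (H1) and (H2). A function $w$ is a subsolution (or supersolution) of (1.2) exactly when

$$G(t,X,y)=\lambda t+P\cdot X+w(y)\tag{4.1}$$

is a subsolution (or supersolution) of (1.1) for the frozen data with $\varepsilon=1$.

**Lemma 4.1.** *Let the partition and the data be periodic; (R) is not assumed. The limit (1.4) exists and does not depend on $y$. For $\lambda=\overline H(x,P)$, problem (1.2) has a periodic solution with Lipschitz constant at most $2M|P|/r_0$.*

*Proof.* As in [17], let $w_\beta(y)$ be the infimum of $\int_0^\infty e^{-\beta s}P\cdot\dot X\,ds$ over the frozen trajectories from $y$. This function is periodic, and $|\beta w_\beta|\le M|P|$. Joining two points by a segment at speed $r_0$ shows that it is $2M|P|/r_0$-Lipschitz.

Along a sequence $\beta\to0$, we have $w_\beta-w_\beta(0)\to w$ and $-\beta w_\beta\to\lambda$ uniformly, with $\lambda$ constant. The dynamic programming principle for $w_\beta$ gives in the limit

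$$w(y)=\inf\{\lambda t+P\cdot X(t)+w(Y(t))\}\qquad(t>0).\tag{4.2}$$

Since $w$ is bounded, the limit (1.4) exists and equals $\lambda$. By (4.2), Lemma 2.2 applies to (4.1), so $w$ solves (1.2). ∎

### 4.2 Proof of Theorem 1.4

**Step 1: Uniqueness of the constant.** Let $w\not\equiv-\infty$ be a periodic subsolution of (1.2). It is Lipschitz, by (2.1) and (F1). Proposition 3.3 applied to (4.1) gives $-P\cdot X(t)\le\lambda t+\operatorname{osc}w$ along every frozen trajectory. Hence

$$\overline H(x,P)\le\lambda .\tag{4.3}$$

Let $w\not\equiv+\infty$ be a periodic supersolution. Starting from a minimum point of $w$, Lemma 2.1 gives a frozen trajectory with $\lambda t+P\cdot X(t)\le0$ for all $t$. Hence

$$\overline H(x,P)\ge\lambda .\tag{4.4}$$

Together with Lemma 4.1, this proves (i).

**Step 2: Stability.** Testing with constants at the extrema of $w_k$ gives $|\lambda_k|\le M|P|$. Suppose that $\lambda_k\to\lambda$ along a subsequence. The lower half-relaxed limit of $\chi_kH_1+(1-\chi_k)H_2$ is at least $H_*$, and the upper one is at most $H^*$.

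By the standard stability theorem [2, 7], $\limsup^*(w_k-\max w_k)$ is a periodic subsolution of (1.2) with maximum $0$. Likewise, $\liminf_*(w_k-\min w_k)$ is a periodic supersolution with minimum $0$. These functions may take infinite values, which Step 1 allows. So $\lambda=\overline H(x,P)$ by (4.3) and (4.4), and (ii) follows.

**Step 3: Regularity of $\overline H$.** By (2.1), the corrector of Lemma 4.1 for $(x,P)$ is a subsolution of the cell problem for $(x',P')$ with a slightly larger constant. Then (4.3) gives

$$\overline H(x',P')\le\overline H(x,P)+L(1+2M/r_0)|P|\,|x-x'|+M|P-P'| .$$

The classical comparison principle therefore holds for (1.5).

**Step 4: Convergence.** We use Evans's perturbed test function [15], as in [17]. For $0<t<T$, let $\overline v=\limsup^*\max_yv^\varepsilon$ and $\underline v=\liminf_*\min_yv^\varepsilon$.

Suppose that $\overline v-\phi$ has a strict local maximum at $(t_0,x_0)$ and that $-\phi_t+\overline H(x_0,D\phi)>0$ there. Let $w$ be the corrector for $(x_0,D\phi(t_0,x_0))$. Since $w$ is Lipschitz, (2.1) shows that $\phi+\varepsilon w$ is a supersolution of (1.1) in $B\times\mathbb R^n$, for a small ball $B$ around $(t_0,x_0)$ independent of $\varepsilon$.

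Follow the trajectories of Lemma 2.1 until they leave $B\times\mathbb R^n$. As $v^\varepsilon$ is nondecreasing along them, the maximum of $v^\varepsilon-\phi-\varepsilon w$ on $\overline B\times\mathbb R^n$ is attained on $\partial B\times\mathbb R^n$. Letting $\varepsilon\to0$ contradicts the strictness of the maximum. So $\overline v$ is a subsolution of the equation in (1.5).

The proof that $\underline v$ is a supersolution is symmetric. There, Lemma 2.1 is applied to $v^\varepsilon$, and Proposition 3.3 to the Lipschitz subsolution $\phi+\varepsilon w$.

Finally, if $T-t\ge2\sqrt n\,\varepsilon/r_0$, the fast variable can be driven to a minimum point of $\varphi(x,\cdot)$ at time $T$. Thus

$$|v^\varepsilon(t,x,y)-\min\varphi(x,\cdot)|\le M\operatorname{Lip}(\varphi)(T-t).$$

Both $\overline v$ and $\underline v$ therefore take the terminal value in (1.5). Comparison gives $\overline v=\underline v$, which proves (iii). ∎

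## 5 Proof of Theorem 1.5

Condition (C) says nothing about the phases between the crossing segments, and these segments may form a nowhere dense set. We therefore construct a subsolution that satisfies the inequalities of both phases between them.

**Step 1: Normalization.** For $\delta>0$, consider the set of $s$ such that

$$(s,\rho(s)+\sigma)\in\Omega_1,\qquad(s,\rho(s)-\sigma)\in\Omega_2\qquad\text{for }0<\sigma<\delta .\tag{5.1}$$

It is a Borel set, and it has positive measure for some $\delta$. By (F3), we may assume that $\rho\in C^1$ and that (5.1) holds on a compact set $E$ of positive measure.

Move the origin to the point of the graph above a density point of $E$. Apply a shear that preserves vertical lines and makes $\rho'(0)=0$, and then a large dilation. With $\kappa=1/200$, we obtain

$$|\rho'|\le\kappa\ \text{ and }\ |\rho|\le0.52\ \text{ on }[-103,103],\qquad \big|[-103,103]\setminus E\big|\le\kappa,\qquad\delta\ge3 .$$

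We may also assume that the translates of $Q=[-100,100]\times[-1,1]$ by the new period lattice are more than $6$ apart. An affine change of $y$, with the corresponding linear change of $g_i$, preserves (H1), (H2) and Definition 1.1. So we work in the new coordinates.

**Step 2: The data.** Let $D(y)$ be the distance from $y$ to the union of the translates of $Q$, and put

$$\ell_1=20\min(1,D),\qquad \ell_2=14\min\big(1,(3-D)^+\big).$$

Take $A=\{(\mu,b)\in[0,1]\times\mathbb R^2:|b|\le2(1-\mu)\}$ and

$$f_1=f_2=\mu(\ell_1-1)+(1-\mu)\ell_2,\qquad g_1=\mu(-1,1)+b,\qquad g_2=\mu(-1,-1)+b .$$

These data satisfy (H1) and (H2) with $M=20$. They are affine in a control that ranges over a convex set, so they also satisfy the convexity assumptions of [17]. For $P=1$ and $q=(q_s,q_z)$,

$$\begin{aligned}H_1&=\max\{1-\ell_1+q_s-q_z,\ 2|q|-\ell_2\},\\ H_2&=\max\{1-\ell_1+q_s+q_z,\ 2|q|-\ell_2\}.\end{aligned}\tag{5.2}$$

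**Step 3: A solution with constant $\lambda^-\ge1/4$.** Let $Y$ follow the graph of $\rho$ from $s=103$ to $s=-103$, with $\dot s=-1$.

When $s\in E\cap[-100,100]$, we have $Y\in\Gamma\cap Q$. The velocity $(-1,-\rho')$ is a convex combination of $(-1,1)$ and $(-1,-1)$, so we may take $\dot X=-1$. At the other times we take $\mu=0$, which gives $\dot X\le14$. During this passage, $X$ changes by at most

$$-(200-\kappa)+14(6+\kappa)<-115 .$$

Both endpoints lie on the closed curve $\{D=3\}$ around $Q$, whose length is $404+6\pi<424$. Return along it with $\mu=0$ and speed $2$, so that $\dot X=0$. The whole loop takes less than $206+212=418$ units of time.

Repeating the loop shows that the constant (1.4) for $P=1$, which we call $\lambda^-$, satisfies $\lambda^-\ge1/4$. By Lemma 4.1, (1.2) has a periodic Lipschitz solution with this constant.

**Step 4: A subsolution with constant $\kappa$.** On the closed 2-neighbourhood of $Q$, define

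$$u_0(s,z)=|z-\rho(s)|-2\int_0^s\mathbf 1_{\mathbb R\setminus E},\qquad u=\min\big(1,(2-D)^+\big)\,u_0 .$$

Extend $u$ periodically, with $u=0$ where $D\ge2$. The function $u_0$ is 3-Lipschitz and $|u_0|\le4$, so $u$ is 7-Lipschitz and $|u|\le4$. We claim that $H_*\le\kappa$ at every $q\in D^+u(y)$.

The second term in (5.2) is nonpositive. Indeed, $|q|\le7$ and $\ell_2=14$ where $D\le2$, while $q=0$ where $D>2$. The first term is negative where $D\ge1$, because $\ell_1=20$ there.

It remains to estimate the first term at a point $y=(s,z)$ at distance less than $1$ from $Q$. Near such a point $u=u_0$. Since $|z-\rho(s)|$ has a convex kink in $z$, we must have $z\ne\rho(s)$ and $q_z=\operatorname{sign}(z-\rho(s))$.

- If $s\notin E$, then $q_s\le\kappa-2$, because $E$ is closed. The first terms of both $H_1$ and $H_2$ are at most $\kappa$.
- If $s\in E$, then $q_s\le\kappa$, because $u_0-\kappa s$ is nonincreasing in $s$. By (5.1), $y\in\Omega_1$ if $q_z=1$ and $y\in\Omega_2$ if $q_z=-1$. The first term of the corresponding Hamiltonian is at most $q_s\le\kappa$.

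This proves the claim.

**Step 5: A solution with constant $\lambda^+\le\kappa$.** For $0<\beta<1$, consider the continuous periodic subsolutions $w\ge-M/\beta$ of $\beta w+H=0$, with $P=1$. By (2.1) and (F1), they are bounded above by $M/\beta$ and are $2M/r_0$-Lipschitz. By Step 4, $u-4-\kappa/\beta$ is one of them.

Their supremum $w_\beta$ is a solution, by Perron's method for semicontinuous envelopes, and it satisfies $-M\le-\beta w_\beta\le\kappa+8\beta$. Along a sequence $\beta\to0$, the functions $w_\beta-w_\beta(0)$ converge uniformly to a periodic Lipschitz solution $w^+$ of (1.2), with a constant $\lambda^+\le\kappa<\lambda^-$. This proves (i).

**Step 6: The evolution equation.** The Hamiltonians are positively homogeneous in $(P,q)$. Hence

$$u^\varepsilon=\arctan\big(x+\varepsilon w^+(y)-\lambda^+(T-t)\big)$$

is a bounded Lipschitz solution of (1.1). The value function with the same terminal value is

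$$v^\varepsilon=\arctan\Big(x+\varepsilon\, m\Big(\frac{T-t}\varepsilon,y\Big)\Big),\qquad m(\tau,y)=\inf\{X(\tau)+w^+(Y(\tau))\},$$

where the infimum is over the frozen trajectories from $y$. The function $m$ is Lipschitz in $\tau$ because velocities are bounded, and then in $y$ by controllability. So $v^\varepsilon$ is a bounded Lipschitz solution, by Lemma 2.2.

By (4.2), $m(\tau,y)+\lambda^-\tau$ is bounded. Thus, as $\varepsilon\to0$,

$$u^\varepsilon\to\arctan\big(x-\lambda^+(T-t)\big),\qquad v^\varepsilon\to\arctan\big(x-\lambda^-(T-t)\big).$$

The limits differ, which proves (ii). ∎

## 6 Proof of Theorem 1.6

By Theorems 1.4 and 1.5, (R) and (C) cannot both hold.

### 6.1 Quasicircles

A line $\mathcal L$ through $y_0\in J$ is *tangent* to $J$ if $\operatorname{dist}(y,\mathcal L)=o(|y-y_0|)$ as $y\to y_0$ in $J$. Bishop, Carleson, Garnett and Jones [9] proved that the two harmonic measures of a Jordan curve are mutually singular if and only if its set of tangent points has zero length.

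The set of tangent points is covered by countably many Lipschitz graphs [20, Chapter 15]. So if $J$ is purely 1-unrectifiable, this set has zero length, and (R) holds. It remains to show that otherwise this set has positive length and (C) holds.

If $J$ is not purely 1-unrectifiable, (F3) gives orthonormal coordinates and a Lipschitz $C^1$ function $\rho$ such that $E=\{s:(s,\rho(s))\in J\}$ has positive measure. Let $s_0\in E$ be a density point, let $y_0=(s_0,\rho(s_0))$, and let $\mathcal L$ be the tangent to the graph at $y_0$.

**Step 1: $\mathcal L$ is tangent to $J$.** As $r\to0$, density provides a finite chain of points of $J$ on the graph, with consecutive points $o(r)$ apart. Their abscissas increase from $s_0-r+o(r)$ to $s_0+r+o(r)$. Call the first and last points $y^-$ and $y^+$.

Join consecutive points by subarcs of diameter $o(r)$. The union of these subarcs contains an arc $J_r$ from $y^-$ to $y^+$, and $J_r$ lies in a strip of width $o(r)$ around $\mathcal L$. This arc meets the vertical line through $y_0$ at a point $y_0'$ with $|y_0'-y_0|=o(r)$.

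Any subarc of $J$ from $y_0'$ to a point $y\in J\setminus J_r$ contains $y^-$ or $y^+$, so its diameter is at least $r/2$. Hence $|y-y_0'|\ge r/(2C_0)$. For small $r$ we obtain

$$J\cap B\big(y_0,r/(3C_0)\big)\subset J_r ,\tag{6.1}$$

and so $\mathcal L$ is tangent to $J$ at $y_0$.

**Step 2: $y_0$ is a crossing point.** Let $e=(0,1)$, $a=r/(4C_0)$ and $S=[y_0-ae,y_0+ae]$. For small $r$, Step 1 shows that $S\cap\Gamma=\{y_0\}$. By (6.1), the closed arc complementary to $J_r$ does not meet $S$.

The strip containing $J_r$ is convex and does not contain $y_0\pm ae$. Within it, $J_r$ can be deformed with fixed endpoints into the chord $[y^-,y^+]$, which crosses $S$ once. The winding numbers of $J$ about $y_0+ae$ and $y_0-ae$ therefore differ by one. So the two halves of $S\setminus\{y_0\}$ lie in different phases, and $y_0$ is a crossing point in the direction $e$ or $-e$.

Almost every point of $E$ is a density point. Hence the tangent points have positive length, and (C) holds, after replacing $z$ by $-z$ if necessary. This proves (a).

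### 6.2 Graphs

**Step 1: If (G1) or (G2) fails, then (C) holds.** Every point of the graph is a crossing point in the vertical direction. So the failure of (G1) gives (C) directly.

Suppose that (G2) fails. If $s$ is isolated in its level set, then $h-h(s)$ has a constant sign on each side of $s$, close to $s$. There are only countably many strict local extrema. After a possible reflection in $s$, we therefore find $\delta>0$ and a set $S$ of diameter less than $\delta$ such that $h(S)$ has positive outer measure and

$$h(s-\sigma)<h(s)<h(s+\sigma)\qquad\text{for }s\in S,\ 0<\sigma<\delta .$$

The points $(s,h(s))$, $s\in S$, are crossing points in the direction $(-1,0)$.

The function $h$ is strictly increasing on $S$, and the inverse of $h|_S$ extends to a bounded monotone function on $\mathbb R$. This extension is differentiable a.e. By (F3), it agrees with a Lipschitz function on a subset of $h(S)$ of positive outer measure. The crossing points in a given direction form a Borel set, so (C) holds with the axes exchanged.

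**Step 2: Under (G1), curves move vertically on the graph.** Countably many of the rectangles cover $\Gamma$, so it suffices to check (R) in one of them. Let $\gamma=(s(\cdot),z(\cdot))$ be a Lipschitz curve, and let $F$ be the set of times at which it lies on the graph of $h$.

Suppose that $\dot s\ne0$ on a subset of $F$ of positive measure. By (F3), $\gamma$ agrees with a $C^1$ curve on a further subset of positive measure. Near a density point of that subset, the $C^1$ curve is a graph over the $s$-axis, and it agrees with the graph of $h$ above a set of positive measure. This contradicts (G1). So $\dot s=0$ a.e. on $F$.

**Step 3: Under (G1) and (G2), (R) holds.** By (G2) and (F3), $\dot z=0$ for almost every $t$ such that $h^{-1}(z(t))$ has an isolated point. It is thus enough to consider a density point $t\in F$ such that $\dot\gamma(t)=(0,c)$ with $c\ne0$, and $s(t)$ is not isolated in its level set. Translate $\gamma(t)$ to the origin. Interlacing is unchanged when $\tau$ is multiplied by a nonzero number, so we take $\tau=(0,1)$.

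Let $b=(b_s,b_z)\ne0$ and $0<\eta<1$ be given. After moving $b$ by at most $\eta$, we may assume that $b_s\ne0$, provided we obtain $y_2-y_1=\sigma b$ exactly. Set $\eta'=\eta/(2+2|b_z/b_s|)$.

There are arbitrarily small $s^0\ne0$ with $h(s^0)=0$. Put $r=|s^0|/\eta'$. By density, there are times $t^\pm\in F$ with $t^\pm=t\pm3r/c+o(r)$. The abscissas $s^\pm=s(t^\pm)$ satisfy $s^\pm=o(r)$ and $h(s^\pm)=\pm3r+o(r)$. For $s^0$ small enough, we thus have

$$r\le\eta,\qquad |s^\pm|<|s^0|,\qquad h(s^+)>2r,\qquad h(s^-)<-2r .$$

In particular, the middle one of the three numbers $s^-,s^+,s^0$ is either $s^+$ or $s^-$.

*Case 1: it is $s^+$.* The segments $\{s\}\times(0,2r]$, for $s=s^-,s^+,s^0$, lie in $\Omega_1,\Omega_2,\Omega_1$ respectively.

*Case 2: it is $s^-$.* The segments $\{s\}\times[-2r,0)$, for $s=s^+,s^-,s^0$, lie in $\Omega_2,\Omega_1,\Omega_2$ respectively.

In both cases the phases alternate. We can therefore choose two of the three abscissas, $s_1$ and $s_2$, so that the segment above $s_i$ lies in $\Omega_i$ and $\sigma:=(s_2-s_1)/b_s>0$. On these segments, choose $y_i=(s_i,z_i)$ with

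$$z_2-z_1=\sigma b_z,\qquad\min(|z_1|,|z_2|)=\eta'r .$$

Then $y_2-y_1=\sigma b$ and $|y_i|\le(2+2|b_z/b_s|)\eta'r=\eta r$. So (1.3) holds, with $r$ in Case 1 and with $-r$ in Case 2. This proves (R), and with it (b). ∎
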